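# Computational Lower Bounds for Semiparametric Panel Multinomial Choice Models with Nonseparable Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes computational lower bounds for the panel multinomial choice model of Gao and Li (2020). We consider two periods, a fixed number of products, $D$ Gaussian covariates, and a local margin that is polynomially small in $D$. The index parameter can then be estimated from polynomially many observations, and in polynomial time if utility is additive. We construct logit specifications in which the index sensitivities of the products differ by an arbitrarily small fixed percentage. In them, no polynomial-time estimator does noticeably better than a random guess, unless worst-case lattice problems have efficient quantum algorithms. Without any complexity assumption, statistical query algorithms of polynomial precision need $\exp(\Omega(D\log D))$ queries, which matches grid search up to the constant in the exponent. The construction uses a bivariate function that has a spectral gap and yet satisfies the sign restrictions of the model.

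## 1 Introduction

This paper asks whether the global search used to estimate panel choice models with nonseparable fixed effects can be replaced by an efficient algorithm. We study the model of Gao and Li (2020), in which an individual's choice in period $t$ is

$$
Y_t=\arg\max_{j\in\{1,\dots,J\}}\,u\left(X_{jt}'\beta_0,\,A_j,\,\epsilon_{jt}\right). \tag{1}
$$

The function $u$ is unknown and increasing in the index, and the fixed effects $A_j$ may depend on the covariates in any way. Gao and Li estimate $\beta_0\in\mathbb S^{D-1}$ by searching an adaptive grid, whose size is exponential in $D$. Their simulations take hours for $D=3$ and up to a day for $D=4$. One might hope that a better criterion function would remove this cost.

We show that, under standard complexity assumptions, it cannot. Let the covariates be Gaussian, and suppose that choice probabilities respond to small index changes with a margin $\kappa=D^{-a}$, where $0<a\le2$. Then $O(D^{1+2a(J+2)}\log D)$ observations determine $\beta_0$ to any fixed accuracy. For small $a$ this is nearly linear in $D$. Under additive utility there is also a polynomial-time estimator. Against these benchmarks we prove three lower bounds.

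First, in an explicit specification of (1), no polynomial-time estimator improves on a random guess by an inverse-polynomial amount, unless worst-case lattice problems can be approximated in quantum polynomial time (Theorem 1). The estimator may use any polynomial number of observations and may know everything about the specification except $\beta_0$.

Second, in the same specification, any algorithm that works from polynomially accurate expectations needs $\kappa^{-(1-o(1))D}$ of them (Theorem 2). This bound requires no complexity assumption. Its logarithm is asymptotically that of the size of a complete grid of mesh $\kappa$, so refining the grid adaptively does not help.

Third, for such algorithms the difficulty persists with a global margin that does not depend on $D$. For each polynomial level of accuracy, some specification of this kind requires $\exp(\Omega(D^{0.9}))$ expectations (Theorem 3).

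The hard specifications are close to additive ones. With two products they are logit models with utility $a_jX_{jt}'\beta_0+c_j+\epsilon_{jt}$, where $a_j>0$ and $c_j$ are fixed effects. The case $a_1=a_2$, which has the form of Gao and Li's main simulation design, is solvable in polynomial time. The lower bounds apply as soon as $a_1/a_2$ may vary in some fixed neighborhood of one.

The source of the difficulty is the feature that distinguishes multivariate from univariate monotonicity. If two indices move in the same direction, the model does not say which product gains. We place oscillations in a thin cone within this unrestricted region, and choose them to cancel every low frequency of the change in choice probabilities. Correlating the outcomes with a smooth function of a trial index then reveals almost nothing, unless the trial direction is already very close to $\pm\beta_0$.

The results have three limitations. They concern growing $D$, and do not question the use of grid search with a few covariates. They are worst-case statements over the model, and our examples use fixed effects that depend on the index changes. Finally, the bound against all polynomial-time estimators is conditional and uses a margin that shrinks with $D$.

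This paper belongs to the literature on semiparametric panel choice that begins with Manski (1987). Shi, Shum and Song (2018) obtain a convex criterion under additivity, and Pakes and Porter (2024) derive sharp inequalities when the index is additively separable. For multi-index sign restrictions, Gao and Xu (2020) and Chen, Gao and Wen (2025) study convergence rates in fixed dimension. The latter also propose a criterion suited to gradient methods. Exact maximization of a score on arbitrary data is NP-hard (Johnson and Preparata, 1978), but that does not address data generated by the model. We are not aware of an earlier computational lower bound for estimation in (1).

The closest lower bounds come from learning theory. Lattice-based hardness with Gaussian covariates is known for periodic link functions (Song, Zadik and Bruna, 2021) and for agnostic learning of halfspaces (Diakonikolas, Kane and Ren, 2023; Tiegel, 2023; Huang and Juba, 2026). The regression functions in those constructions violate sign restrictions of the kind that (1) imposes. Diakonikolas, Kane, Manurangsi and Ren (2022) respect a sign restriction, but use a specially built non-Gaussian design. With both a sign restriction and a Gaussian design, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2022) prove quasi-polynomial statistical query bounds for halfspaces, and note that their method extends to intersections of two halfspaces. Our construction keeps both features, gives hardness against all polynomial-time algorithms, and gives query bounds that survive exponentially accurate answers.

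Section 2 sets out the model and the two benchmarks. Section 3 constructs the hard specification, and Section 4 states the lower bounds. Section 5 carries them over to another multi-index model, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Panel Multinomial Choice Model

### 2.1 Model and Assumptions

There are two periods and a fixed number $J\ge2$ of products, and $D\geq 3$. Let $y_t\in\{0,1\}^J$ be the indicator vector of $Y_t$, and let $\Delta y=y_1-y_2$. Let $V$ be the $J\times D$ matrix with rows $V_j'=(X_{j1}-X_{j2})'$. Write

$$
z=V\beta_0,\qquad \gamma(V)=\mathbb E[\Delta y\mid V],\qquad S(b)=\{j:V_j'b>0\}.
$$

A set used as a subscript denotes summation, so that $\gamma_S=\sum_{j\in S}\gamma_j$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Assumption 1 (Gao–Li Model).** Individuals are i.i.d. and choose according to (1), with no ties almost surely. The function $u$ is weakly increasing in its first argument. Given all covariates and fixed effects, the error vectors of the two periods have the same distribution.

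For given fixed effects and errors, if the second-period indices lead to a choice in $S(\beta_0)$, then so do the first-period indices. Integrating gives the restriction in Proposition 1 of Gao and Li:

$$
\gamma_{S(\beta_0)}(V)\ge0\quad\text{almost surely.} \tag{2}
$$

**Assumption 2 (Gaussian Design).** The vectors $X_{jt}$ are independent $\mathcal N(0,I_D/2)$.

The entries of $V$ are thus independent standard normals, and the covariates alone carry no information about $\beta_0$.

When $S=S(\beta_0)$ is nonempty and proper, define $\operatorname{gap}(z)=\min_{j\in S}z_j-\max_{k\notin S}z_k$. Otherwise set $\operatorname{gap}(z)=0$.

**Assumption 3 (Local Margin).** For a known $\kappa\in(0,1]$, we have $\gamma_{S(\beta_0)}(V)\ge\kappa\operatorname{gap}(z)$ almost surely on $\{\|z\|_\infty\le\kappa\}$.

Some condition of this kind is needed, because Assumption 1 allows utility to ignore the index. Assumption 3 restricts only the response to small index changes.

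### 2.2 Two Benchmarks

For a target accuracy $\delta\in(0,1]$, define

$$
\mu=\tfrac14\left(\phi(1)\Phi(-1)\right)^J\,\kappa\,\min(\kappa,\delta)^{J+1}.
$$

Let $Q$ be the population criterion of Gao and Li for the period pair $(1,2)$, with the positive part as smoothing function:

$$
Q(b)=\mathbb E\left[\left(\mathbb E[\Delta y_{S(b)^c}\mid X]\right)_+\right].
$$

**Proposition 1 (Exhaustive Search).** *Under Assumptions 1–3:*

*(i) $Q(\beta_0)=0$, and $Q(b)\ge\mu$ for every unit vector $b$ with $\|b-\beta_0\|\ge\delta$. In particular, $\beta_0$ is point identified.*

*(ii) Some estimator has error at most $\delta$ with probability at least $0.99$, using $O(D\mu^{-2}\log(1/\mu))$ observations. It requires only the expectations of at most $(24J/\mu)^{2D}$ functions bounded by one, each to within $\mu/8$.*

Call a specification *translation invariant* if adding the same constant to all $J$ indices never changes the choice. Additive utility has this property. So does the utility $A_0(X_{jt}'\beta_0+A_j)+\epsilon_{jt}$, in which the scale effect is common to all products.

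**Proposition 2 (Translation Invariance).** *Under Assumptions 1–3 and translation invariance, some estimator has error at most $\delta$ with probability at least $0.9$, with sample size and running time polynomial in $(D,1/\kappa,1/\delta)$.*

Both propositions adapt familiar methods and serve here as points of comparison. The first uses pairwise tests in the manner of Birgé (2006). The second uses localization, as in Awasthi, Balcan and Long (2017) and Diakonikolas, Kontonis, Tzamos and Zarifis (2020).

## 3 Construction of the Hard Specification

### 3.1 Nearly Additive Logit Models

Fix $\eta\in(0,1)$. We call a specification an *$\eta$-logit* if

$$
u(x,A_j,\epsilon)=C_j\exp(a_jx+c_j+\epsilon),\qquad A_j=(C_j,a_j,c_j),
$$

and the following conditions hold.

- The errors are i.i.d. type I extreme value, independent of the covariates and fixed effects.
- The indicator $C_j$ equals one for exactly two products, and zero for the rest.
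- Each individual has a scale $\bar a>0$ such that $|a_j/\bar a-1|\le\eta$ for all $j$.

Every $\eta$-logit satisfies Assumption 1. With $\eta=0$ it would be translation invariant. For $J=2$ it is the logit model described in the introduction.

Call a smooth function $f:\mathbb R^2\to[-\frac12,\frac12]$ *admissible* if $f(z_2,z_1)=-f(z_1,z_2)$ and

$$
\operatorname{sign}f(z_1,z_2)=\operatorname{sign}(z_1-z_2)\quad\text{whenever }|z_1-z_2|\ge\tfrac\eta2|z_1+z_2|. \tag{3}
$$

Let $P_{f,\beta_0}$ be the distribution with Gaussian covariates and choice probabilities

$$
\mathbb P(Y_1=j,Y_2=k\mid X)=\frac{1+f(z_j,z_k)}{2J(J-1)}\quad(j\ne k),\qquad \mathbb P(Y_1=Y_2=j\mid X)=\frac1{2J}. \tag{4}
$$

We write $P_0$ for (4) with $f=0$.

We now generate (4) by an $\eta$-logit. Draw the considered pair $j<k$ and a reference period $t^*\in\{1,2\}$ uniformly, independently of each other and of $X$. Put

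$$
d=z_j-z_k,\qquad s=z_j+z_k,\qquad \Lambda=\log\frac{1+f(z_j,z_k)}{1-f(z_j,z_k)}.
$$

We choose $\bar a>0$ and $|r|\le\eta$ to solve $\bar a(d+rs)=\Lambda$, ignoring the null event $d=0$.

- If $|d|\ge\eta|s|/2$, take $r=0$ and $\bar a=\Lambda/d$, which is positive by (3).
- If $|d|<\eta|s|/2$ and $\Lambda\neq0$, take $r=\eta\operatorname{sign}(\Lambda s)$. Then $d+rs$ has the sign of $\Lambda$, and we take $\bar a=\Lambda/(d+rs)$.
- If $|d|<\eta|s|/2$ and $\Lambda=0$, take $r=-d/s$ and $\bar a=1$.

Set $a_j=\bar a(1+r)$, $a_k=\bar a(1-r)$, and $a_l=\bar a$ for the other products. Set $c_l=-a_lX_{lt^*}'\beta_0$ for every $l$.

The log-odds of $j$ against $k$ in the two periods are then $(\Lambda,0)$ if $t^*=2$, and $(0,-\Lambda)$ if $t^*=1$. Averaging over $t^*$, the choice sequences $(j,k)$ and $(k,j)$ have probabilities $(1\pm f(z_j,z_k))/4$. The sequences $(j,j)$ and $(k,k)$ each have probability $1/4$. Averaging over the pair gives (4), so we have proved the following.

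**Proposition 3 (Logit Representation).** *For every admissible $f$ and every $\beta_0$, the distribution $P_{f,\beta_0}$ is generated by an $\eta$-logit with parameter $\beta_0$. Moreover,*

$$
\gamma_S(V)=\frac1{J(J-1)}\sum_{j\in S}\sum_{k\notin S}f(z_j,z_k). \tag{5}
$$

### 3.2 Sign Restrictions with a Spectral Gap

We want an admissible $f$ with no low frequencies. There is no single-index counterpart, since a nonzero bounded function on the line with a spectral gap changes sign infinitely often (see Eremenko and Novikov, 2004).

In two dimensions we borrow two classical properties of the Klein–Gordon equation $F_{ss}=F_{dd}-F$. Its frequencies lie on a hyperbola that avoids the origin. Its disturbances also travel at finite speed, so oscillations that start near the origin are essentially confined to a cone. Define

$$
F(d,s)=\mathbb E\left[g(\xi)\sin\left(\xi d+s\sqrt{1+\xi^2}\right)\right],\qquad g(\xi)=\frac{\xi}{1+\xi^2},\qquad \xi\sim\mathcal N(0,1).
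$$

**Proposition 4 (Positivity on a Cone).** *The function $F$ is smooth, odd in $d$, and bounded in absolute value by $1/2$. There are absolute constants $c_0>0$ and $K\ge4$ such that*

$$
F(d,s)\ge c_0\min(d,1)\,e^{-d}\qquad\text{whenever }d\ge K|s|.
$$

Put $\omega=1/(2\kappa)$ and $\lambda=\eta/(2K)$, and define

$$
f_\kappa(z_1,z_2)=F\big(\omega(z_1-z_2),\ \lambda\omega(z_1+z_2)\big).
$$

By Proposition 4, $f_\kappa$ is admissible.

To check the margin, let $z_j>0>z_k$ and $\|z\|_\infty\le\kappa$. Then $(z_j,z_k)$ lies in the cone (3) and $\omega(z_j-z_k)\le1$. Hence $f_\kappa(z_j,z_k)\ge c_0\omega(z_j-z_k)/e$. By (5), $P_{f_\kappa,\beta_0}$ satisfies Assumptions 1–3 whenever

$$
\kappa\le\kappa_J:=\sqrt{c_0/(2eJ^2)}.
$$

The definition of $F$ also gives the representation

$$
f_\kappa(z_1,z_2)=\mathbb E\left[g(\xi)\sin\big(\Omega_1(\xi)z_1+\Omega_2(\xi)z_2\big)\right],\qquad \Omega(\xi)=\omega\xi\binom{1}{-1}+\lambda\omega\sqrt{1+\xi^2}\binom11. \tag{6}
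$$

The frequencies satisfy

$$
\lambda\omega\le\|\Omega(\xi)\|/\sqrt2\le\omega\sqrt{2(1+\xi^2)}. \tag{7}
$$

The first inequality in (7) is the spectral gap.

## 4 Lower Bounds

Fix an admissible $f$. Draw $\beta_0$ uniformly from $\mathbb S^{D-1}$, and draw the data from $P_{f,\beta_0}$. The *alignment* of an estimator $\hat\beta\in\mathbb S^{D-1}$ is

$$
\mathcal A_f(\hat\beta)=\mathbb E\left[(\hat\beta'\beta_0)^2\right].
$$

A guess that ignores the data has alignment $1/D$. The estimator of Proposition 1 with $\delta=1/2$ has alignment above $1/2$ whenever Assumption 3 holds.

### 4.1 Polynomial-Time Estimators

In the continuous learning with errors problem $\mathrm{CLWE}(n,\nu,\sigma)$, one observes i.i.d. pairs $(x,\theta)$ with $x\sim\mathcal N(0,I_n)$. In the *planted* case,

$$
\theta=\nu\,w'x+\sigma\varsigma\pmod{2\pi}.
$$

Here $\varsigma$ is an independent standard normal, and $w$ is a uniformly drawn unit vector common to all pairs. In the *null* case, $\theta$ is uniform and independent of $x$. The *advantage* of a test is its acceptance probability in the planted case minus that in the null case.

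We use two published results, stated in this normalization.

**Fact 1** (Bruna, Regev, Song and Tang, 2021). Let $\nu\ge2\sqrt{2\pi n}$ and $\sigma\in(0,1)$, with $\nu/\sigma$ polynomially bounded. Suppose a polynomial-time test has inverse-polynomial advantage. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

The *subexponential LWE assumption* concerns the standard learning with errors problem in dimension $n$, with polynomial modulus and noise width a large constant times $\sqrt n$. It states that, for every $\alpha<1$, this problem cannot be solved in time $2^{O(n^\alpha)}$ with advantage $2^{-O(n^\alpha)}$.

**Fact 2** (Diakonikolas, Kane and Ren, 2023, Section 2). Under this assumption, there is a sequence $\nu$ of order $\sqrt{n\log n}$ with the following property. For every $\alpha<1$, no test for $\mathrm{CLWE}(n,\nu,n^{-2})$ has running time $\exp(O(n^\alpha))$ and advantage $\exp(-O(n^\alpha))$.

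As is customary for these problems, real numbers are given to polynomially many bits and rounding is ignored. Running time includes reading the sample.

**Theorem 1 (Hardness of Estimation).** *Fix $J\ge2$ and $\eta\in(0,1)$.*

*(i) Let $\kappa=D^{-a}$ with $a\in(0,2]$. Suppose that, for some $c>0$, a polynomial-time estimator satisfies $\mathcal A_{f_\kappa}(\hat\beta)\ge1/D+D^{-c}$ for all large $D$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

*(ii) Let $\kappa=D^{-2}$ and $\alpha\in(0,1)$. Under the subexponential LWE assumption, no estimator with running time $\exp(D^\alpha)$ satisfies $\mathcal A_{f_\kappa}(\hat\beta)\ge1/D+\exp(-D^\alpha)$ for all large $D$.*

The main obstacle in the proof is that CLWE supplies a single frequency, whereas (6) mixes a continuum of frequencies. We tune the frequency exactly, by combining integer multiplication of the phase with a small rescaling obtained by rejection sampling. The simulated data then have exactly the distribution (4).

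Theorem 1 covers every polynomial-time procedure, including convex relaxations, neural network first stages and gradient methods. By Proposition 2, no counterpart holds for $\eta=0$.

### 4.2 Estimators Based on Sample Averages

A *statistical query* (SQ) algorithm with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions $\varphi(X,Y_1,Y_2)\in[-1,1]$. For each one, it receives a number within $\tau$ of $\mathbb E\varphi$. It must succeed for all answers that meet this requirement. The model idealizes methods that use the data through averages, with $\tau$ playing the role of $N^{-1/2}$ for a sample of size $N$.

**Theorem 2 (Necessity of Exhaustive Search).** *There is an absolute constant $C$ such that the following holds for $J\geq2$, $\eta\in(0,1)$, $\kappa\le\kappa_J$ and $\tau\in(0,1)$. For every SQ algorithm that makes at most $q\ge1$ queries, there are valid answers under which*

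$$
\mathcal A_{f_\kappa}(\hat\beta)\le\frac1D+\frac q{\tau^2}\left(\frac{C\kappa\sqrt{\log(1/\tau)}}{\eta}\right)^{D-1}.
$$

Let $\kappa=D^{-a}$ and $\tau=D^{-M}$ for constants $a,M>0$. Alignment $1/2$ then requires $q\ge\kappa^{-(1-o(1))D}$. For $M>a(J+2)$ and large $D$, Proposition 1 achieves it with $q=\kappa^{-O(D)}$. The logarithm of the query complexity is therefore of exact order $D\log D$.

The lower bound also survives exponentially accurate answers. With $\kappa=1/D$ and $\tau=e^{-D}$, it gives $q\ge D^{(1/2-o(1))D}$.

### 4.3 A Fixed Global Margin

The margin of $f_\kappa$ is local, and we have let it shrink with $D$. Combining Proposition 3 with the moment-matching method of Diakonikolas, Kane and Stewart (2017) gives a lower bound that needs neither feature.

**Theorem 3 (Fixed Margin).** *Fix $J\ge2$, $\eta\in(0,1)$ and $M>0$. There are an admissible $f$ and a constant $\kappa\in(0,\frac12]$, neither depending on $D$, with two properties.*

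*(i) Under $P_{f,\beta_0}$, we have $\gamma_{S(\beta_0)}(V)\ge\kappa\min(1,\operatorname{gap}(z))$ almost surely.*

*(ii) For every SQ algorithm with at most $q$ queries and tolerance $D^{-M}$, there are valid answers under which*

$$
\mathcal A_f(\hat\beta)\le 1/D+qD^{2M}\exp(-D^{0.9}/4).
$$

Property (i) implies Assumption 3, so $O(D)$ observations suffice for any fixed accuracy.

## 5 Multi-Index Single-Crossing Models

Gao and Li place (1) within a wider class of multi-index single-crossing models. Their first example is binary choice with awareness. With a common coefficient it reads

$$
\tilde Y=\mathbf 1\{\tilde X_1'\beta_0\ge e_1\}\,\mathbf 1\{\tilde X_2'\beta_0\ge e_2\},
$$

where $e_1$ and $e_2$ are conditionally independent with conditional median zero.

Take an observation from (4) with $J=2$, and set $\tilde X_1=V_1$, $\tilde X_2=-V_2$ and $\tilde Y=\mathbf 1\{Y_1=1,Y_2=2\}$. Then

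$$
p:=\mathbb P(\tilde Y=1\mid \tilde X)=\frac{1+f(z_1,z_2)}4\in\left[\frac18,\frac38\right].
$$

We factor $p=p_1p_2$. If the two indices $\tilde X_l'\beta_0$ have the same sign, take $p_1=p_2=\sqrt p$. Otherwise assign $4/5$ to the positive index and $5p/4<1/2$ to the negative one.

By (3), $p_l-\frac12$ has the sign of $\tilde X_l'\beta_0$ in each case. Conditionally independent centered normal errors with standard deviations $\tilde X_l'\beta_0/\Phi^{-1}(p_l)$ therefore generate these data. Any estimator for them is also an estimator for (4), which proves the following.

**Proposition 5 (Binary Choice with Awareness).** *The alignment bounds of Theorems 1–3, under the same hypotheses, hold for these specifications of the awareness model. They have independent standard normal covariates and heteroskedastic normal errors.*

## 6 Conclusion

Under a Gaussian design and a local margin, nonseparable fixed effects leave the sample requirement polynomial. They nevertheless rule out polynomial-time estimation over the model, under standard lattice assumptions. An arbitrarily small product-specific variation in index sensitivity is enough for this conclusion. A scalable estimator with general guarantees will thus need a further restriction, and translation invariance is one that suffices. It would be useful to know which limits on the dependence between fixed effects and covariates also suffice.

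## Appendix A: Proofs of Propositions 1 and 2

For unit vectors $b$ and $\tilde b$, define

$$
W(b,\tilde b)=\mathbb E\left[\Delta y_{S(b)}\,\mathbf 1\{S(\tilde b)=S(b)^c\}\right].
$$

The integrand is bounded by one. Since the entries of $\Delta y$ sum to zero, $W(b,\tilde b)=-W(\tilde b,b)$. By (2), $W(\beta_0,\cdot)\ge0$.

For $0<r\le\kappa$, let

$$
E_r=\{r/2\le z_1\le r,\ \ -r\le z_k<0\text{ for all }k\ge2\}.
$$

On $E_r$ we have $\operatorname{gap}(z)\ge r/2$, and hence $\gamma_{S(\beta_0)}\ge\kappa r/2$.

**Lemma 1.** *If $\|b-\beta_0\|\ge\delta$, then $W(\beta_0,b)\ge\mu$.*

*Proof.* Let $r=\min(\kappa,\delta)$, and let $\vartheta\ge\delta$ be the angle between $b$ and $\beta_0$. We have $\mathbb P(E_r)\ge\frac12(r\phi(1))^J$.

Given $z$, the variables $V_j'b$ are independent $\mathcal N(z_j\cos\vartheta,\sin^2\vartheta)$. If $\vartheta\ge\pi/2$, each has the sign opposite to $z_j$ with probability at least $1/2$. If $\vartheta<\pi/2$, this probability is $\Phi(-|z_j|\cot\vartheta)$. On $E_r$ it is at least $\Phi(-1)$, because $\cot\vartheta\le1/\delta$. Using (2) outside $E_r$,

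$$
W(\beta_0,b)\ge\frac{\kappa r}2\cdot\frac12\big(r\phi(1)\Phi(-1)\big)^J=\mu.\qquad\square
$$

**Lemma 2.** *Let $\mathcal L\subset\mathbb S^{D-1}$ be finite and contain a point $b^*$ within $\mu/(8J)$ of $\beta_0$. Suppose $|\hat W-W|\le\mu/8$ on $\mathcal L^2$. Then any maximizer $\hat b$ over $\mathcal L$ of $\min_{\tilde b\in\mathcal L}\hat W(b,\tilde b)$ satisfies $\|\hat b-\beta_0\|<\delta$.*

*Proof.* For each $j$, the signs of $V_j'b^*$ and $V_j'\beta_0$ differ with probability $\angle(b^*,\beta_0)/\pi\le\|b^*-\beta_0\|/2$. Hence

$$
|W(b^*,\cdot)-W(\beta_0,\cdot)|\le J\|b^*-\beta_0\|\le\mu/8.
$$

It follows that $\min_{\tilde b}\hat W(b^*,\tilde b)\ge-\mu/4$, and so $\hat W(\hat b,b^*)\ge-\mu/4$. By antisymmetry of $W$, we get $W(b^*,\hat b)\le3\mu/8$. Thus $W(\beta_0,\hat b)\le\mu/2$, and Lemma 1 gives the claim. $\square$

### Main Proof of Proposition 1

The argument for (2) also applies conditional on $X$, so $Q(\beta_0)=0$. On the event $S(b)=S(\beta_0)^c$ we have $\Delta y_{S(b)^c}=\Delta y_{S(\beta_0)}$. Hence $Q(b)\ge W(\beta_0,b)$, and (i) follows from Lemma 1.

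For (ii), let $\mathcal L$ be a $\mu/(8J)$-net of the sphere with at most $(24J/\mu)^D$ points, and let $\hat W$ be the sample analog of $W$. Hoeffding's inequality and a union bound give the condition of Lemma 2 at the stated sample size. $\square$

### Main Proof of Proposition 2

By translation invariance, we may subtract any constant $c$ from the first-period indices. The argument for (2) then gives $\gamma_{\{j:z_j>c\}}\ge0$ for all $c$, which are the inequalities of Pakes and Porter (2024). Since $\sum_j\gamma_j=0$,

$$
z'\gamma=\int_{\mathbb R}\gamma_{\{j:z_j>c\}}\,dc\ \ge\ \operatorname{gap}(z)\,\gamma_{S(\beta_0)}\ \ge\ 0. \tag{8}
$$

Define the constants

$$
r=\frac{\mu}{16J},\qquad h=\frac{\kappa r^2(r\phi(2))^J}{32},\qquad p=h\,(2h\phi(1))^J.
$$

They satisfy $p\le h\le r\le\kappa$, and their reciprocals are polynomially bounded in $(1/\kappa,1/\delta)$. Let

$$
G(b)=\mathbb E\left[\mathbf 1\{\|Vb\|_\infty\le h\}\,(I-bb')V'\Delta y\right].
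$$

Then $b'G(b)=0$. Since $\|\Delta y\|\le\sqrt2$, we also have $\|G(b)\|\le\sqrt{2J}$.

Suppose the angle $\vartheta$ between $b$ and $\beta_0$ has $\sin\vartheta\ge r$. Condition on a value of $Vb$ with $\|Vb\|_\infty\le h$. The $z_j$ are then independent normals with means in $[-r,r]$ and standard deviation $\sin\vartheta$. Their densities on $[-r,r]$ are therefore at least $\phi(2)$. By (8),

$$
\mathbb E[z'\gamma\mid Vb]\ge\frac{\kappa r^2}4\,\mathbb P(E_r\mid Vb)\ge4h.
$$

Also $|(Vb)'\gamma|\le2h$ on this event. Hence

$$
\beta_0'G(b)=\mathbb E\left[\mathbf 1\{\|Vb\|_\infty\le h\}(z-Vb\cos\vartheta)'\gamma\right]\ge2h\,\mathbb P(\|Vb\|_\infty\le h)\ge2p. \tag{9}
$$

Starting from a unit vector $v_0$, iterate $v_{m+1}=v_m+\hat G(v_m/\|v_m\|)$ for $L=\lfloor6J/p^2\rfloor+1$ steps. Here $\hat G$ is the sample analog of $G$ on a fresh batch of $N_0$ observations. Its mean squared error is at most $2JD/N_0$.

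Run the iteration from both a fixed unit vector and its negative. With $N_0=\lceil400LJD/p^2\rceil$, Markov's inequality shows that every error is at most $p$ with probability at least $0.99$. Work on this event, and consider a run with $\beta_0'v_0\ge0$.

Each increment is orthogonal to the current iterate and has squared norm at most $(\sqrt{2J}+1)^2\le5J$. Thus $\|v_L\|^2\le6JL$. By (9), $\beta_0'v_m$ rises by at least $p$ at every step that starts with $\sin\vartheta\ge r$. This cannot happen at all $L$ steps, because $Lp>\sqrt{6JL}$.

The first iterate with $\sin\vartheta<r$ has $\cos\vartheta\ge0$. Its direction is therefore within $2r=\mu/(8J)$ of $\beta_0$. Apply Lemma 2, with a fresh sample, to the list of all normalized iterates from both runs. Every step takes polynomial time. $\square$

## Appendix B: Proof of Proposition 4

Since $g$ is odd and $|g|\le1/2$,

$$
F(d,s)=\mathbb E\left[g(\xi)\sin(\xi d)\cos\left(s\sqrt{1+\xi^2}\right)\right].
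$$

This shows that $F$ is odd in $d$ and bounded by $1/2$. Smoothness follows by differentiating under the expectation. Now let $d>0$.

*Step 1: the line $s=0$.* We have $g(\xi)=\int_0^\infty e^{-x}\sin(\xi x)\,dx$ and

$$
\mathbb E[\sin(\xi x)\sin(\xi d)]=\tfrac12e^{-(x-d)^2/2}\left(1-e^{-2xd}\right)\ge0\qquad(x\ge0).
$$

Keep only $x\in[d+1,d+2]$, and use $1-e^{-2d}\ge\frac12\min(d,1)$. With $c_0=e^{-4}/8$, this gives

$$
F(d,0)\ge2c_0\min(d,1)e^{-d}.
$$

*Step 2: the remainder.* We have $F(d,s)-F(d,0)=\operatorname{Im}\mathbb E[\xi H(\xi)e^{i\xi d}]$, where

$$
H(\zeta)=\frac{\cos(s\sqrt{1+\zeta^2})-1}{1+\zeta^2}=\sum_{l\ge1}\frac{(-1)^ls^{2l}(1+\zeta^2)^{l-1}}{(2l)!}.
$$

The series shows that $H$ is entire and that $|H(\zeta)|\le s^2e^{|s|(1+|\zeta|)}$. We may therefore shift the contour of the Gaussian integral by $id$:

$$
\mathbb E[\xi H(\xi)e^{i\xi d}]=e^{-d^2/2}\,\mathbb E[(\xi+id)H(\xi+id)].
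$$

Use $|\zeta|\le e^{|\zeta|}$, $|\xi+id|\le|\xi|+d$ and $\mathbb Ee^{c|\xi|}\le2e^{c^2/2}$. Then

$$
|F(d,s)-F(d,0)|\le2s^2\exp\left(-\frac{d^2}2+d+|s|(1+d)+\frac{(1+|s|)^2}2\right).
$$

If $|s|\le d/K$ with $K\ge4$, the exponent is at most $-\frac7{32}d^2+\frac32d+\frac12$. Consequently

$$
\frac{|F(d,s)-F(d,0)|}{\min(d,1)e^{-d}}\le\frac4{K^2}\,\sup_{x>0}\,\max(x,x^2)\,e^{-x^2/5+3x}.
$$

The supremum is finite. Choose $K$ so that the right side is at most $c_0$, and combine with Step 1. $\square$

## Appendix C: Proof of Theorem 1

The key step is an exact simulation of the panel from CLWE samples.

**Lemma 3.** *Let $2\le n<D$, and suppose that*

$$
\lambda\omega\ge n\nu,\qquad 8\omega\sigma\le\nu. \tag{10}
$$

*Fix an orthogonal $D\times D$ matrix $R$. There is a rejection sampler that turns $\mathrm{CLWE}(n,\nu,\sigma)$ samples into one panel observation. Each attempt uses one sample and succeeds with probability at least $1/e$. In the null case, the output has distribution $P_0$. In the planted case, it has distribution $P_{f_\kappa,\beta_0}$ with*

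$$
\beta_0=R\,(w',0,\dots,0,1)'/\sqrt2.
$$

*Proof. Step 1: draw a frequency.* Draw $\xi\sim\mathcal N(0,2)$, and put

$$
\rho=\|\Omega(\xi)\|/\sqrt2,\qquad m=\lceil\rho/\nu\rceil,\qquad s=\rho/(m\nu).
$$

By (7) and (10), $\rho/\nu\ge n$. Therefore $n/(n+1)\le s\le1$ and $m\le2\rho/\nu$. Using (7) and (10) again,

$$
m^2\sigma^2/2\le4\omega^2\sigma^2(1+\xi^2)/\nu^2\le(1+\xi^2)/16. \tag{11}
$$

*Step 2: tune the sample to that frequency.* Keeping $\xi$ fixed, read samples $(x,\theta)$ until one is accepted. Accept each with probability $\exp(-(s^{-2}-1)\|x\|^2/2)$. An attempt succeeds with probability $s^n\ge1/e$, and the accepted $x$ is $\mathcal N(0,s^2I_n)$.

Thus $\bar x=x/s$ is standard normal. Acceptance depends only on $x$, so the noise $\varsigma$ remains an independent standard normal. Because $m$ is an integer, in the planted case

$$
m\theta\equiv\rho\,w'\bar x+m\sigma\varsigma\pmod{2\pi}.
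$$

*Step 3: embed in dimension $D$.* Extend $\bar x$ by $D-n$ independent standard normals, the last of which is $\bar x_D$. Let $\zeta$ be $R$ times the extended vector, and let $\psi=m\theta+\rho\bar x_D$. Then $\zeta\sim\mathcal N(0,I_D)$, and in the planted case

$$
\psi\equiv\|\Omega(\xi)\|\,\beta_0'\zeta+m\sigma\varsigma\pmod{2\pi}.
$$

*Step 4: form the covariates.* Draw a pair $j<k$ uniformly, and draw an independent $\tilde\zeta\sim\mathcal N(0,I_D)$. With $(o_1,o_2)'=\Omega(\xi)/\|\Omega(\xi)\|$, set

$$
V_j=o_1\zeta-o_2\tilde\zeta,\qquad V_k=o_2\zeta+o_1\tilde\zeta.
$$

Draw the other $V_l$, and vectors $U_1,\dots,U_J$, independently from $\mathcal N(0,I_D)$. Set $X_{l1}=(U_l+V_l)/2$ and $X_{l2}=(U_l-V_l)/2$.

Given $\xi$ and the pair, $X$ has the distribution in Assumption 2 and is independent of $\varsigma$. Hence $X$, $\xi$, $\varsigma$ and the pair are mutually independent. Since $o_1V_j+o_2V_k=\zeta$, the planted phase is

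$$
\psi\equiv\Omega_1(\xi)z_j+\Omega_2(\xi)z_k+m\sigma\varsigma\pmod{2\pi}.
$$

*Step 5: form the choices.* Draw a sign $B\in\{-1,1\}$ with conditional mean

$$
\sqrt2\,e^{-\xi^2/4}\,e^{m^2\sigma^2/2}\,g(\xi)\sin\psi.
$$

By (11), this is at most $e^{1/16}/\sqrt2<1$ in absolute value. Output the choices $(j,j)$ or $(k,k)$, each with probability $1/4$. Otherwise output $(j,k)$ if $B=1$, and $(k,j)$ if $B=-1$.

In the planted case, averaging $\sin\psi$ over $\varsigma$ cancels the factor $e^{m^2\sigma^2/2}$. The factor $\sqrt2e^{-\xi^2/4}$ is the density of $\mathcal N(0,1)$ relative to $\mathcal N(0,2)$. Thus (6) gives $\mathbb E[B\mid X,j,k]=f_\kappa(z_j,z_k)$, which yields (4).

In the null case, $\psi$ is uniform modulo $2\pi$ and independent of $(X,\xi,j,k)$. Thus $\mathbb E[B\mid X,j,k]=0$, which yields $P_0$. $\square$

### Main Proof of Theorem 1

Suppose that (10) holds, and that an estimator using $N$ observations has alignment $\mathcal A\ge1/D$. Consider the following test.

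1. Draw $R$ uniformly from the orthogonal group, and let $v$ be its last column.
2. Generate $N$ observations by Lemma 3, and compute $\hat\beta$.
3. Accept with probability $(\hat\beta'v)^2$.

In the null case, the observations are independent of $R$. The test therefore accepts with probability $1/D$.

In the planted case, $(\beta_0,v)$ is a uniformly distributed pair of unit vectors with inner product $1/\sqrt2$. So $\beta_0$ is uniform and $v=(\beta_0+v_\perp)/\sqrt2$, where $v_\perp$ is a uniform unit vector orthogonal to $\beta_0$. The distribution of the observations depends on $(w,R)$ only through $\beta_0$. Given $\beta_0$, they are therefore independent of $v_\perp$. The acceptance probability is

$$
\frac12\left(\mathcal A+\frac{1-\mathcal A}{D-1}\right)=\frac1D+\frac{D-2}{2(D-1)}\left(\mathcal A-\frac1D\right).
$$

To bound the running time, reject if any observation needs more than $\lceil3(D+\log N)\rceil$ attempts. This has probability at most $e^{-D}$. The resulting test has advantage at least

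$$
\tfrac14(\mathcal A-1/D)-e^{-D}.
$$

Its running time is that of the estimator plus a polynomial in $(D,N)$.

For (i), given $n$, take $D=\lceil n^{2/a}\rceil+1$, $\nu=6\sqrt n$ and $\sigma=n^{-2}$. Then $\omega=D^a/2\sim n^2/2$, so (10) holds for large $n$. The test runs in polynomial time and has inverse-polynomial advantage, so Fact 1 applies.

For (ii), take $D=n+1$, $\sigma=n^{-2}$ and $\nu$ as in Fact 2. Again $\omega\sim n^2/2$, so (10) holds for large $n$. The test has running time $\exp(O(n^\alpha))$ and advantage $\exp(-O(n^\alpha))$, which contradicts Fact 2. $\square$

## Appendix D: Proofs of Theorems 2 and 3

Let $Z$ and $\tilde Z$ be jointly normal standard vectors in $\mathbb R^2$ with cross-covariance $rI_2$. Define $\Gamma_f(r)=\mathbb E[f(Z)f(\tilde Z)]$. The next lemma is a version of the standard correlation argument for SQ algorithms (see Feldman, Grigorescu, Reyzin, Vempala and Xiao, 2017).

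**Lemma 4.** *Let $f$ be admissible, let $r_0\in(0,1)$, and suppose that $|\Gamma_f(r)|\le\tau^2$ for $|r|\le r_0$. For every SQ algorithm with at most $q$ queries and tolerance $\tau$, there are valid answers under which*

$$
\mathcal A_f(\hat\beta)\le1/D+q\tau^{-2}(1-r_0^2)^{(D-1)/2}.
$$

*Proof.* For a uniform unit vector $\beta$, let $\pi_0=\mathbb P(|\beta_1|>r_0)$. The variable $1-\beta_1^2$ has density proportional to $x^{(D-3)/2}(1-x)^{-1/2}$. Substituting $x=(1-r_0^2)\tilde x$ in its distribution function gives

$$
\pi_0\le(1-r_0^2)^{(D-1)/2}.
$$

Let $\ell_\beta=dP_{f,\beta}/dP_0-1$. By (4), $\langle\ell_\beta,\ell_{\tilde\beta}\rangle=\frac12\Gamma_f(\beta'\tilde\beta)$ in $L^2(P_0)$. This inner product is always at most $1/8$ in absolute value.

For a query $\varphi$, let $\mathcal B=\{\beta:|\langle\varphi,\ell_\beta\rangle|>\tau\}$, and let $p$ be its uniform probability. By the Cauchy–Schwarz inequality,

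$$
\tau^2p^2\le\left\|\int_{\mathcal B}\operatorname{sign}\big(\langle\varphi,\ell_\beta\rangle\big)\,\ell_\beta\,d\beta\right\|^2\le\frac{\tau^2p^2}2+\frac{p\,\pi_0}8.
$$

Hence $p\le\pi_0/\tau^2$.

Fix the algorithm's internal randomness, and answer every query with its expectation under $P_0$. The resulting queries and output do not depend on $\beta_0$, so this output has alignment $1/D$. These answers are valid except for $\beta_0$ in a set of probability at most $q\pi_0/\tau^2$. On that set, use the true expectations instead and bound $(\hat\beta'\beta_0)^2$ by one. $\square$

### Main Proof of Theorem 2

For $\Omega,\tilde\Omega\in\mathbb R^2$, the variables $\Omega'Z\pm\tilde\Omega'\tilde Z$ are centered normal with variance at least $(1-|r|)(\|\Omega\|^2+\|\tilde\Omega\|^2)$. Write the product of two sines as a difference of cosines. Then (6) and (7) give

$$
|\Gamma_{f_\kappa}(r)|\le\exp\left(-2(1-|r|)\lambda^2\omega^2\right).
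$$

Put

$$
h=\frac{\sqrt{2\log(1/\tau)}}{\lambda\omega}=\frac{4\sqrt2K\,\kappa\sqrt{\log(1/\tau)}}{\eta},
$$

and take $C=4\sqrt2K$. If $h\ge1$, the theorem is trivial. Otherwise Lemma 4 applies with $r_0=1-h^2/2$, and $1-r_0^2\le h^2$. $\square$

### Main Proof of Theorem 3

Let $L=\lceil40M\rceil$ and $f_0(z_1,z_2)=\tanh(z_1-z_2)$. Choose a smooth, symmetric, nonzero function $\chi\ge0$ with compact support inside the open cone

$$
\{|z_1-z_2|<\tfrac\eta2|z_1+z_2|\}.
$$

On polynomials of degree less than $L$, the bilinear form $(p,\tilde p)\mapsto\mathbb E[\chi(Z)p(Z)\tilde p(Z)]$ is positive definite. Hence there is a unique such polynomial $p$ for which $f_0-\chi p$ is orthogonal to all of them under the Gaussian measure. By uniqueness, $p$ is antisymmetric.

Set $f=c(f_0-\chi p)$, with $c\in(0,1]$ small enough that $|f|\le1/2$. Since $f=cf_0$ on the cone (3), $f$ is admissible. For $x\ge0$ we have $\tanh x\ge\frac12\min(x,1)$. Thus (5) gives property (i) with $\kappa=c/(2J^2)$.

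The Hermite expansion of $f$ has no terms of degree below $L$. Mehler's formula therefore gives $|\Gamma_f(r)|\le|r|^L$. Apply Lemma 4 with $\tau=D^{-M}$ and $r_0=D^{-1/20}$. Property (ii) follows from

$$
(1-D^{-1/10})^{(D-1)/2}\le\exp(-D^{0.9}/4).\qquad\square
$$
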